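# A SHORT PROOF FOR LEARNING-AUGMENTED OPTICAL INTERCONNECT RECONFIGURATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An optical switch serves the port pairs of one matching for free and pays α to change that matching. Anonymous (2027) claims that a learning-augmented algorithm, PRED, is 4-consistent and O(n log n)-robust on n ports. We give a short proof of stronger guarantees for PRED with a simpler repair rule. For every α > 1, and with the same predictions and error η, the competitive ratio is at most 4 + 5η. The simplified algorithm is therefore 4-consistent and O(n)-robust. Some change to the rule is necessary, since we show that the robustness claim for PRED as printed is false when α = o(n/log n). We prove that claim when α = Ω(n/log n), and for every α > 1 after a small amendment to PRED's threshold.

## 1 INTRODUCTION

Hybrid data center networks pair an electrical switch with an optical one. The optical switch is faster, but it connects each port to only one other port, and changing the connections takes time. An online controller must weigh this delay against the traffic that a new matching would carry. Traffic predictions can help, provided that the controller recovers when they are wrong.

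### 1.1 THE CRUX: WHEN TO OVERRULE A PREDICTION

The algorithm PRED of Anonymous (2027), hereafter *the source*, cuts the input into *superphases*. Between superphases it installs a predicted matching, which it then repairs as requests arrive. The source's main result (its Theorem 4) states that PRED is 4-consistent and O(n log n)-robust, and serves T requests in time O(Tn⁴). This is derived from a ratio of 4(1 + η(2 + ln n)) per superphase (its Theorem 5).

A repair of PRED inserts several edges at once and may evict correctly predicted ones. Much of the analysis goes into controlling these repairs. This suggests a question: *can the algorithm wait until an edge is certain to be correct?*

### 1.2 CONTRIBUTIONS

It can. Our algorithm HEAVY keeps the superphases and predictor calls of PRED and replaces its repair rule by a single counter test. For every α > 1, HEAVY is 4-consistent and (4 + 5n/2)-robust, and runs in time O(Tn³) (Theorem 1). Its ratio on a complete superphase with error η is at most 4 + 5η (Theorem 2). Each bound matches or improves the one claimed in the source.

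The proof consists of one short lemma and one counting argument. It needs no offline approximation algorithm, no subdivision of superphases, no balance between edges gained and lost, and no harmonic sum.

We also treat PRED itself. Read literally for all α, the source's theorem cannot be proved: at α = 2, the ratio of the printed algorithm is at least n²/8 (Theorem 4). We prove the theorem for the printed algorithm when α = Ω(n/log n), and for all α > 1 with an amended threshold (Theorem 3). The results on HEAVY do not depend on this part.

### 1.3 CHALLENGE

The best matching for a superphase is known only when the superphase ends, so an online algorithm seems unable to recognize its edges. However, that matching misses at most ⌈α/3⌉ requests of the *entire* superphase. Any edge requested more often must belong to it. Such edges never conflict with each other or with a correctly predicted edge.

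## 2 MODEL

We use the model of the source. There is a complete graph on n nodes, with n even, and an initial matching M(0). Edges σ₁, …, σ_T are requested one at a time. A matching *misses* a request if it does not contain the requested edge. An algorithm pays 1 whenever its current matching misses. After any request, it may move to any matching at cost α > 1.

**Competitive Analysis.** For an interval S of requests, ALG_S is what ALG pays for these requests and for the reconfigurations made immediately after them. OPT is an optimal offline algorithm for the whole input σ, also starting from M(0). Our upper bounds have no additive constant.

**Prediction Model.** When queried, a predictor returns a matching. *Consistency* is the competitive ratio when all predictions have error zero (Definition 2). *Robustness* is the ratio under arbitrary predictions. Running times exclude the predictor's own work.

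**Preliminaries and Notation.** Let β = ⌈α/3⌉. Then

$$1\le\beta\le\alpha\le 3\beta \qquad\text{and}\qquad \beta<\alpha/3+1 .$$

To see that β ≤ α, note that β = 1 if α ≤ 3, and α/3 + 1 < α otherwise.

## 3 A SIMPLER LEARNING-AUGMENTED ONLINE ALGORITHM

HEAVY counts the requests to each edge in the current superphase (Definition 1). It inserts an edge once its count exceeds β. We call a reconfiguration that does not use the predictor a *repair*.

**Algorithm 1** Learning-Augmented Online Algorithm (HEAVY)

```
Input: initial matching M(0), reconfiguration cost α
1: w*(e) ← 0 for every edge e
2: for each request σ_t do
3:     serve σ_t and increment w*(σ_t)
4:     if σ_t completes the current superphase then
5:         move to the predicted matching and reset w* to 0
6:     else if σ_t is not in the current matching and w*(σ_t) > β then
7:         insert σ_t, evicting the edges that share an endpoint with it
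```

**Theorem 1** (Consistency and Robustness)**.** *For every α > 1, HEAVY is 4-consistent and (4 + 5n/2)-robust. It can be implemented in time O(Tn³).*

*Proof.* Apply Theorem 2 below with η = 0 and with η ≤ n/2. The running time is checked in Appendix A.1. □

**Definition 1** (Superphase)**.** *The superphase S₀ starts with the first request and is completed by the β-th request that M(0) misses. Each later superphase starts after the previous one and is completed as soon as every matching misses at least β of its requests. This splits σ into complete superphases S₀, …, S_{k−1} and a last superphase S_k, which is incomplete and possibly empty.*

**Definition 2** (Target and Error)**.** *The* target *of S₀ is M(0). For i ≥ 1, the target of Sᵢ is any fixed matching that misses the fewest requests of Sᵢ. The* error *ηᵢ is the number of target edges absent from the matching predicted for Sᵢ. We set η₀ = 0, since the algorithm starts at M(0), and η = maxᵢ ηᵢ.*

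Definition 1 is the test in line 8 of the source's Algorithm 3. The source measures error against the matching of its offline algorithm, which is one valid choice of target. Our bounds hold for every choice.

Let cᵢ be the number of requests of Sᵢ that its target misses. One request raises the minimum number of misses by at most one, so

$$c_i=\beta\quad\text{for } i<k,\qquad c_k<\beta. \tag{1}$$

Split an algorithm's cost on Sᵢ into two parts. The *excess* Xᵢ is the cost of its repairs and of its misses on target edges. The remainder pays for misses on other edges and for the closing move to the next prediction.

**Lemma 1.** *Consider an algorithm that moves to a predicted matching exactly when a superphase is completed. Suppose that Xᵢ ≤ λβηᵢ for all i, where λ ≥ 0. Then*

$$\mathrm{ALG}_{S_i}\le(4+\lambda\eta_i)\,\mathrm{OPT}_{S_i}\quad(i<k),\qquad \mathrm{ALG}_\sigma\le(4+\lambda\eta)\,\mathrm{OPT}_\sigma. \tag{2}$$

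*Proof.* On Sᵢ, either OPT pays α ≥ β for a reconfiguration, or it keeps one matching, which is M(0) if i = 0. In both cases OPT pays at least cᵢ.

Apart from its excess, ALG pays at most β + α ≤ 4β on a complete superphase and at most c_k on the last one. Hence its cost on Sᵢ is at most 4cᵢ + λβηᵢ. By (1), this gives the first bound. For the second, sum over i and use η₀ = 0:

$$\sum_{i=0}^{k}\beta\eta_i\le k\beta\eta\le\eta\,\mathrm{OPT}_\sigma. \qquad\square$$

**Theorem 2** (Smoothness)**.** *For every α > 1, HEAVY is (4 + 5ηᵢ)-competitive on each complete superphase Sᵢ and (4 + 5η)-competitive on the whole input.*

*Proof.* By (1), an edge requested more than β times in Sᵢ belongs to the target. Thus repairs insert only target edges. The target is a matching, so no repair evicts a target edge.

A target edge present at the start of Sᵢ therefore costs nothing. Each of the other ηᵢ target edges causes at most β + 1 misses and one repair. Hence

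$$X_i\le(\beta+1+\alpha)\,\eta_i\le5\beta\eta_i,$$

and Lemma 1 applies with λ = 5. □

Since 4 + 5η ≤ 4(1 + η(2 + ln n)), HEAVY meets the source's smoothness bound for every n, α and η.

## 4 THE ORIGINAL REPAIR RULE

PRED differs from HEAVY only in its repairs. A *phase* is a maximal interval of requests that PRED serves with no reconfiguration in between. Let w(e) count PRED's misses on e in the current phase.

After each request that does not complete a superphase, PRED looks for a nonempty matching M′ all of whose edges satisfy

$$w(e)\ge \alpha/|M'|+1. \tag{printed}$$

If it finds one, it inserts M′, evicts the conflicting edges and resets w to zero. We also consider the same algorithm with the test

$$w(e)>3\beta/|M'|. \tag{amended}$$

**Theorem 3.** *Let α > 1. Set δ = 1 for the printed test and δ = 0 for the amended test. PRED can be implemented in time O(Tn⁴) and satisfies (2) with*

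$$\lambda=7+3\ln n+\frac{\delta n}{2\beta}.$$

*In particular, both versions are 4-consistent, and:*

- *The amended version is O(n log n)-robust and has λ ≤ 4(2 + ln n).*
- *The printed version is O(n log n + n²/α)-robust. If α ≥ 2n/ln n, it also has λ ≤ 4(2 + ln n).*

*Proof.* Fix Sᵢ. Suppose a repair inserts m edges, d of them outside the target. If d ≥ m/3, either test implies that these d edges received more than β requests, contradicting (1). So 3d < m.

The inserted edges have positive counters, so they were all absent. The repair thus gains m − d target edges and evicts at most 2d < m − d. Consequently, at most ηᵢ phases have an absent target edge, and each has at most ηᵢ such edges. All the excess arises in these phases.

Take such a phase, just before its last request. At this moment no matching passes the test. The j absent target edges with the largest counters form a matching, so the j-th largest of these counters is at most 3β/j + δ. Including the last request and a possible repair, the phase contributes excess at most

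$$1+\alpha+\sum_{j=1}^{\eta_i}\Big(\frac{3\beta}{j}+\delta\Big)\le4\beta+3\beta(1+\ln n)+\frac{\delta n}{2}=\lambda\beta.$$

Hence Xᵢ ≤ λβηᵢ, and Lemma 1 applies. The listed consequences follow from η ≤ n/2 and β ≥ α/3. The running time is checked in Appendix A.1. □

The term n²/α cannot be removed. The printed test ignores edges whose counter is 1, and each repair erases all counters. PRED can therefore pay for the same absent edges in phase after phase. Appendix A.2 turns this into the following bound.

**Theorem 4.** *For every even n ≥ 4 and every α > 1, the robustness of PRED with the printed test is at least n²/(8β), even if an additive constant is allowed. In particular, it is not O(n log n) when α = o(n/log n).*

## 5 RELATED WORK

**Optical Reconfiguration with Predictions.** The closest work is Anonymous (2027). The model, the superphases, the error measure and the lower bound on OPT reproved in Lemma 1 come from there. The one-third count and the harmonic sum in Section 4 are shortened and corrected forms of its Lemmas 1 and 2. Section 3 uses neither. The source also gives an Ω(n) lower bound without predictions (its Theorem 2). By that bound, which our proofs do not use, the robustness of HEAVY is optimal up to a constant factor.

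**Online Algorithms with Predictions.** Consistency and robustness go back to Lykouris & Vassilvitskii (2021) and Purohit et al. (2018). General methods combine a prediction-following algorithm with a worst-case one. In the form given by Antoniadis et al. (2020), they lose a factor of 9 deterministically, or a factor of 1 + ε and an additive term with randomization. Applied with the source's O(n)-competitive greedy algorithm, they already yield constant consistency and linear robustness, but they do not preserve the constant 4.

**Phases and Counters.** Ending a phase when every state has become expensive is the method of Borodin et al. (1992) for uniform task systems. Inserting a pair when its counter reaches a threshold is the greedy rule for online rematching (Avin et al., 2020), which the source also uses without predictions. Our reason for the threshold parallels Buss's rule for vertex cover: a vertex of degree greater than b lies in every cover of size at most b (Buss & Goldsmith, 1993). What we add is to set the threshold just above the superphase's miss budget, which makes every repair correct.

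## 6 CONCLUSIONS

An edge requested more than ⌈α/3⌉ times in a superphase belongs to its target. Repairing only such edges gives 4-consistency, O(n)-robustness and the ratio 4 + 5η for every α > 1. The printed rule of PRED achieves O(n log n)-robustness only for α = Ω(n/log n), and amending its threshold removes this restriction. We have not tried to optimize the constants 4 and 5.

## REFERENCES

Anonymous. Learning-augmented online optical interconnect reconfiguration. Submission to ICLR, 2027.

Antonios Antoniadis, Christian Coester, Marek Eliáš, Adam Polak, and Bertrand Simon. Online metric algorithms with untrusted predictions. In *ICML*, 2020. arXiv:2003.02144.

Chen Avin, Marcin Bienkowski, Andreas Loukas, Maciej Pacut, and Stefan Schmid. Dynamic balanced graph partitioning. *SIAM J. Discret. Math.*, 34(3):1791–1812, 2020.

Allan Borodin, Nathan Linial, and Michael E. Saks. An optimal on-line algorithm for metrical task system. *J. ACM*, 39(4):745–763, 1992.

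Jonathan F. Buss and Judy Goldsmith. Nondeterminism within P. *SIAM J. Comput.*, 22(3):560–572, 1993.

Harold N. Gabow. Data structures for weighted matching and extensions to b-matching and f-factors. *ACM Trans. Algorithms*, 14(3), 2018. arXiv:1611.07541.

Thodoris Lykouris and Sergei Vassilvitskii. Competitive caching with machine learned advice. *J. ACM*, 68(4):24:1–24:25, 2021.

Manish Purohit, Zoya Svitkina, and Ravi Kumar. Improving online algorithms via ML predictions. In *NeurIPS*, 2018.

## A DEFERRED PROOFS

### A.1 RUNNING TIMES IN THEOREMS 1 AND 3

We use one external result: a maximum-weight matching in a general graph on n nodes can be computed with O(n³) arithmetic operations (Gabow, 2018).

The fewest misses of any matching equals the total weight w\* minus the maximum weight of a matching. One matching computation per request therefore decides whether a superphase after S₀ is complete. For S₀, it suffices to count the misses of M(0). The other steps of HEAVY take O(n²) time per request, so the total is O(Tn³).

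PRED must also run its repair test. For each m ≤ n/2, keep the edges that meet the threshold for |M′| = m, and check whether they contain a matching of size m. This takes n/2 matching computations per request, for a total of O(Tn⁴). □

### A.2 PROOF OF THEOREM 4

Let h = n/2, and let A = {e₁, …, e_h} and B be disjoint perfect matchings. Fix f ∈ B. The initial matching is B, and the predictor always returns B.

First request e₁ exactly β times. This completes S₀ and leaves PRED at B with all counters zero. Then repeat the following block N times:

1. For i = 1, …, h, play *round i*: request each of e_{i+1}, …, e_h once, and then request eᵢ exactly ⌈α⌉ + 1 times.
2. Request f exactly β times.

*Each block is one superphase.* Before the block's last request, A misses fewer than β of its requests. After that request, a matching without f misses at least β. A matching with f lacks some eᵢ, so it misses at least α + 1 > β. Thus PRED starts every block at B with all counters zero.

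*Cost of PRED.* We show by induction that PRED starts round i with zero counters and that the edges of A it holds are exactly e₁, …, e_{i−1}. During the round, every edge other than eᵢ has counter at most 1, whereas the printed threshold always exceeds 1. So only M′ = {eᵢ} can pass the test, and it first does so at the round's last request. PRED then inserts eᵢ and resets w, which completes the induction.

PRED therefore misses every request of every round. Its cost per block is at least

$$\sum_{i=1}^{h}(h-i+1)\ge \frac{n^2}{8}.$$

*Cost of OPT.* Moving to A after the first request and staying there costs 1 + α + Nβ. Letting N grow gives the bound n²/(8β). Since β ≤ α, this is ω(n log n) when α = o(n/log n). □

The step that fails in the source is its Lemma 2. That lemma bounds the w-weight of any matching by α(1 + 1/2 + ⋯ + 1/h), overlooking the "+1" in the printed test. For α = 2, the matching A reaches weight h + 2 in round 1, which exceeds this bound.
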